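# Stable Non-Common Band SAR Interferometry at the Landau Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-common band SAR interferometry estimates a $K$-pixel interferogram from a high-resolution master image and $m$ spectral samples of a slave image. Existing guarantees rest on the restricted isometry property (RIP), and require $m$ to exceed the number $k$ of interferogram coefficients by a factor that grows with $K$. We ask how much slave bandwidth is needed for stability that does not deteriorate with the scene size. Although RIP fails at every fixed ratio $k/K$, the critical value of $m/k$ is one. For every spectral support with $k/m$ bounded below one, the slave image controls an $L^p$ mean of the interferogram, with $p>0$ and the constant independent of the support and of $K$. For clustered spectra every $p<2$ is admissible, and least squares has bounded noise gain. For unknown supports the same threshold holds in geometric mean. The proofs combine an anti-concentration bound for speckle phases with an encoding of nearly invisible interferograms.

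## I. Introduction

Synthetic aperture radar interferometry (InSAR) usually discards the part of the spectrum that its two images do not share. Yang, Chen, Chen, Xi and Liu [1] showed how to use this non-common band (NCB). Up to normalization, their model for the low-resolution slave image is

$$y=P\Theta u+w. \tag{1}$$

Here $u\in\mathbb C^K$ is the high-resolution interferogram, $\Theta$ is the diagonal matrix of master speckle phases, $P$ projects onto a lowpass band of $m$ frequencies, and $w$ is noise. For interferograms with $k$ nonzero discrete cosine transform (DCT) coefficients, they give an RIP condition of order $m\gtrsim k^2\log(K/k)$.

Their examples lie in a different regime. They illustrate sparsity by keeping $5\%$ of the coefficients, and their experiments keep $6.25\%$ of the band. Such proportions are natural, since enlarging a scene increases $k$, $m$ and $K$ together. This raises a question: *can $6.25\%$ of the band stably determine $5\%$ of the spectrum, wherever that spectrum lies and however large the scene is?* The least bandwidth one could hope for is $m=k$, the Landau rate [2].

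Compressive sensing results come near this question from two sides. On one side, (1) is a relative of the random demodulator [3]. Using the chaos bound of [4], Zhang et al. [5] proved RIP for a class containing (1) when $m\gtrsim k\log^2k\log^2K$. For randomly selected rows of a flat unitary matrix, order $k\log(2k)\log(2eK/k)$ is now known to suffice [6]. Neither bound allows $k/K$ to stay fixed.

On the other side, fixed proportions have been reached with additional randomness. Wu and Verdú [8] obtained the optimal threshold with bounded noise sensitivity for Gaussian matrices and i.i.d. signals. Random supports are treated in [7] and [9], and banks of independent Gaussian modulators in [10]. A specially designed Gabor sampler attains the Landau rate empirically [11]. In (1), however, the band and the support are deterministic, and there is only one random phase per pixel.

We answer the question affirmatively, with the following results.

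1. For every known support below the Landau rate, the pixel errors are proportional to the noise level and have a power-law tail. The constants depend on neither the support nor the scene size. The result extends to other bases under a local density condition.
2. For clustered spectra, least squares has mean-square error at most a constant times the noise variance. Unknown cluster positions can be handled in polynomial time.
3. For an arbitrary unknown Fourier or DCT support, the geometric mean of the error is proportional to the noise level, at the same threshold.

Section II fixes the model, and Section III gives two basic estimates. Section IV states the stability results and relates them to RIP. Section V concludes. The longer proofs are in Appendices A–E.

### Notation

Pixels are indexed by $\mathbb Z_N^2$, with $K=N^2$, and $|j|$ is the sup-distance from $j$ to $0$ on this torus. Frequencies $\omega$ lie on the grid of spacing $1/N$ in $\mathbb T^2=(\mathbb R/\mathbb Z)^2$, and $E_\omega(j)=e^{2\pi\mathrm i\omega\cdot j}$.

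We write $\|f\|$ for the Euclidean norm, $\langle f\rangle_p=(K^{-1}\sum_i|f_i|^p)^{1/p}$, and $f^*_r$ for the $r$-th largest of the $|f_i|$. The vector $f_J$ equals $f$ on $J$ and zero elsewhere. The orthogonal projection onto $V$ is $\Pi_V$, and $\log_+=\max(\log,0)$. Constants $c,C$ may change from line to line and never depend on $N$.

## II. Background

### A. Measurement Model

Fix resolution ratios $\alpha,\beta\in(0,1]$. The slave band is $B=\{|\omega_1|\le\alpha/2,\ |\omega_2|\le\beta/2\}$. Every diagonal entry of $P$ equals

$$b=m/K=\alpha\beta+O(1/N).$$

As in [1], the entries $\theta_i$ of $\Theta$ are known, independent and uniform on the unit circle. Unless stated otherwise, $w$ is arbitrary and may depend on $\Theta$.

A choice of $k$ basis vectors spans a subspace $V$. Its *local density* at pixel $i$ is $\ell_i(V)=(\Pi_V)_{ii}$, and these densities sum to $k$. For a Fourier support they all equal $k/K$.

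### B. The Landau Bound

Suppose that $k>m$. Let $u$ be a white Gaussian vector on a known Fourier support of size $k$, with unit pixel variance. The kernel of $P\Theta$ on that support has dimension at least $k-m$. Even for $w=0$, the conditional pixel variances given $(\Theta,y)$ therefore have average at least $1-m/k$, and each is at most one.

Thus, if $k/m$ is bounded above one, every estimator makes errors of constant size on a fixed expected fraction of the pixels.

## III. Two Basic Estimates

We first bound the probability that speckle hides a vector with a prescribed amplitude profile.

**Lemma 1.** *Fix orthogonal projections $\Pi_1,\Pi_2$ on $\mathbb C^K$, a vector $a$, a set $J$ of $q\ge1$ pixels, numbers $d_i\ge1$ for $i\in J$, and $n\ge q$. Put $\kappa_i=(\Pi_1)_{ii}+(\Pi_2)_{ii}-1$. The probability that some $f$ supported on $J$ satisfies*

$$d_i\le|f_i|\le2d_i\quad(i\in J),\qquad \|\Pi_1(f-a)\|^2+\|\Pi_2\Theta f\|^2\le n$$

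*is at most*

$$(Cn/q)^{q/2}\prod_{i\in J}d_i^{-\kappa_i}\le C_1^n\prod_{i\in J}d_i^{-\kappa_i}, \tag{2}$$

*where $C,C_1$ are absolute constants.*

*Proof:* See Appendix A.

For $\Pi_1=I-\Pi_V$ and $\Pi_2=P$, the exponent is $\kappa_i=b-\ell_i(V)$. Large hidden amplitudes become improbable as soon as the local density is below the slave bandwidth.

The second estimate supplies localized lowpass test functions.

**Lemma 2.** *Let $0<\rho\le1/4$, let $M\ge0$ be an integer, and let $N\ge2M/\rho$. For every set $Z$ of at most $M$ nonzero pixels, there is a function $\tau$ with spectrum in $[-\rho,\rho]^2$ such that*

$$\tau(0)=1,\qquad\tau|_Z=0,\qquad|\tau(j)|\le C_{\rho,M}\,e^{-\sqrt{|j|}}.$$

*Proof:* See Appendix B.

## IV. Stability Analysis

### A. Arbitrary Supports

The main result assumes nothing about the geometry of the spectrum.

**Theorem 1.** *For every $\alpha,\beta$ and $\gamma>0$ there are $p\in(0,1)$ and $N_0$ with the following property. Let $N\ge N_0$, and let $V$ satisfy $\ell_i(V)\le b-\gamma$ for all $i$. With probability at least $1-1/K$, every $f\in V$ obeys*

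$$f_r^*\le(4K/r)^{1/(2p)}\langle P\Theta f\rangle_2,\qquad1\le r\le K. \tag{3}$$

*Consequently,*

$$4^{-1/p}\langle f\rangle_p\le\langle P\Theta f\rangle_2\le\langle f\rangle_2. \tag{4}$$

*Proof:* See Appendix C.

For Fourier supports the hypothesis is simply $k\le m-\gamma K$. For wavelets it limits how many active basis functions may crowd around a pixel.

**Corollary 1.** *Let $\hat u$ be the least-squares solution of (1) in $V$, and put $\sigma=\langle w\rangle_2+\langle u-\Pi_Vu\rangle_2$. On the event of Theorem 1, $\langle\hat u-u\rangle_p\le5^{1/p}\sigma$ for all $u$ and $w$. If all $|u_i|\le1$, clipping $\hat u$ to the unit disc gives mean-square error at most $20\sigma^p$.*

*Proof:* The vector $P\Theta(\hat u-\Pi_Vu)$ is an orthogonal projection of $w+P\Theta(u-\Pi_Vu)$. Apply (4) and the subadditivity of $\langle\cdot\rangle_p^p$. For the last claim, use $\min(t,2)^2\le4t^p$. ∎

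### B. Clustered Spectra

If the fringe frequencies stay in a fixed region as the scene grows, the noise amplification has bounded moments of every order. For a closed set $\Sigma\subset\mathbb T^2$, let $V_\Sigma$ be the space of images with spectrum in $\Sigma$.

**Theorem 2.** *Let $\Sigma$ have area less than $\alpha\beta$, and let $\nu\ge1$. There are $C,N_0$, depending only on $\Sigma,\alpha,\beta,\nu$, such that the following holds. For $N\ge N_0$ and every fixed $u$, there are random weights $\Lambda_i\ge1$ with $\mathbb E\Lambda_i^\nu\le C$ such that, almost surely,*

$$\sum_i\frac{|x_i|^2}{\Lambda_i}\le\|P\Theta x\|^2\qquad\text{for all }x\in V_\Sigma+\mathbb Cu. \tag{5}$$

*Proof:* See Appendix D.

**Corollary 2.** *The following hold for all sufficiently large $N$.*

*(a) Let $u\in V_\Sigma$, and let $w=Pw_0$, where $w_0$ is centered white noise of pixel variance $\sigma^2$, independent of $\Theta$. Least squares on $V_\Sigma$ gives $\mathbb E|\hat u_i-u_i|^2\le C\sigma^2$ at every pixel.*

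*(b) Fix finitely many closed sets $\Sigma_l$, each of area less than $\alpha\beta$. Let $\hat u$ minimize $\|y-P\Theta v\|$ over $\mathcal U=\bigcup_lV_{\Sigma_l}$. If $u$ is fixed and $\|w\|+\operatorname{dist}(u,\mathcal U)\le\sigma\sqrt K$, then $\mathbb E\langle\hat u-u\rangle_p^p\le C_p\sigma^p$ for each fixed $0<p<2$.*

*Proof:* In (a), the conditional variance at pixel $i$ is $\sigma^2\sup_{x\in V_\Sigma}|x_i|^2/\|P\Theta x\|^2\le\sigma^2\Lambda_i$.

In (b), $x=\hat u-u$ has $\langle P\Theta x\rangle_2\le2\sigma$. Add up the weights belonging to the different $\Sigma_l$. Hölder's inequality and (5) give $\langle x\rangle_p^2\le4\sigma^2\langle\Lambda\rangle_{p/(2-p)}$, and the moment bound finishes the proof. ∎

For example, divide the frequency plane into a fixed number of square tiles, and take all unions of tiles of area less than $\alpha\beta$. The estimator in (b) then solves a number of least-squares problems that is independent of $K$.

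### C. Unknown Supports

The probability in Lemma 1 is small enough to allow a search over all supports.

**Theorem 3.** *Fix $u$, $\epsilon>0$, $\gamma\in(0,1]$, and a family of at most $2^K$ subspaces. With probability at least $1-e^{-K}$, every $V$ in the family and every $v\in V$ with $\langle P\Theta(v-u)\rangle_2\le\epsilon$ satisfy*

$$\frac1K\sum_i\big(b-\gamma-\ell_i(V)\big)\log_+\frac{|v_i-u_i|}{\epsilon}\le\log\frac C\gamma, \tag{6}$$

*where $C$ is absolute.*

**Corollary 3.** *Use the Fourier or DCT basis, and let $k\le m-2\gamma K$. Fix $\sigma>0$ and $u$ with $\langle u\rangle_2\le1$, and let $u^{(k)}$ be a best $k$-term approximation of $u$. Assume $\langle w\rangle_2+\langle u-u^{(k)}\rangle_2\le\sigma$. For the DCT, assume also $\sigma\ge e^{-\sqrt N}$. Let $\hat u$ minimize $\|y-P\Theta v\|$ over $k$-sparse $v$ with $\langle v\rangle_2\le1$. With probability at least $1-e^{-K}$,*

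$$\frac1K\sum_i\log_+\frac{|\hat u_i-u_i|}{2\sigma}\le\frac1\gamma\log\frac C\gamma. \tag{7}$$

*Proof:* Both statements are proved in Appendix E.

Hence the error is $O(\sigma)$ outside any prescribed positive fraction of the pixels. Blind recovery of all signals simultaneously requires twice the Landau rate [12]. That factor is absent here because $u$ is fixed independently of the speckle phases.

### D. Connections to RIP

The loss from $p=2$ to $p<2$ cannot be avoided.

**Proposition 1.** *If $\alpha\beta<1$ and $\Sigma$ has nonempty interior, the smallest singular value of $P\Theta$ on $V_\Sigma$ tends to zero in probability.*

*Proof:* Fix a small $\rho$ and choose grid frequencies $\omega_0,\omega_1$ such that $\omega_0+[-\rho,\rho]^2\subset\Sigma$ and $\omega_1+[-\rho,\rho]^2$ misses $B$. Take $\tau$ from Lemma 2 with $M=0$.

Fix $R$ and $\epsilon$. With probability tending to one, some square of radius $R$, centered at a pixel $i$, has $|\theta_j-E_{\omega_1-\omega_0}(j)|\le\epsilon$ throughout. Then $f=E_{\omega_0}\tau(\cdot-i)\in V_\Sigma$ satisfies $\|f\|\ge1$ and $\|P\Theta f\|\le C\epsilon+Ce^{-\sqrt R/2}$. ∎

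This is the rare-region mechanism behind Lifshitz tails in disordered media. It rules out a size-independent RIP in the Fourier basis at any fixed $k/K>0$. Theorems 1 and 2 show that badly amplified errors can occupy only a small part of the image.

## V. Conclusion

We determined the slave bandwidth needed for stable NCB interferometry on large scenes:

1. The critical bandwidth equals the occupied bandwidth of the interferogram, whatever the shape of its spectrum.
2. Above that bandwidth, errors have power-law tails for every known support, and the noise gain is bounded for clustered spectra.
3. Not knowing the support does not move the threshold.

These results have limitations. The exponent $p$ in Theorem 1 is small, and we do not know whether every $p<2$ works uniformly over supports. The estimator of Corollary 3 is an exhaustive search, and nothing is claimed for $\ell_1$ minimization. Finally, the constants are too large to predict the error at a particular image size, and we report no numerical experiments.

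## Appendix A: Proof of Lemma 1

We map the bad event onto a surface that has a large area element but small total area. Bounding area by algebraic degree is a standard device of quantitative Sard theory [14].

Put $d_i=0$ off $J$ and $D=\operatorname{diag}(d)$. We use the Ball–Barthe inequality (see [13]): for every orthogonal projection $\Pi$,

$$\det(I+D\Pi D)\ge\prod_i(1+d_i^2)^{\Pi_{ii}}. \tag{8}$$

To verify it, take an orthonormal basis $z_l$ of the range of $\Pi$ that diagonalizes $\Pi D^2\Pi$. The determinant equals $\prod_l\sum_i|z_l(i)|^2(1+d_i^2)$, and the weighted arithmetic–geometric mean inequality gives (8).

*A smooth witness.* Write $f=D\phi$ with $\phi\in\mathbb C^J$. Cover the annulus $1\le|\zeta|\le2$ by boundedly many discs of radius $1/4$ centered in it. At the cost of a factor $C^q$, we may require $|\phi_i-c_i|\le1/4$ for fixed centers $c_i$. Call the resulting event $\Omega$.

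For each $\theta$, let $\phi(\theta)$ minimize

$$\|\Pi_1(D\phi-a)\|^2+\|\Pi_2D\Theta\phi\|^2-\sum_{i\in J}\log\big(1-4|\phi_i-c_i|^2\big) \tag{9}$$

over $|\phi_i-c_i|<1/2$. The Hessian is positive definite, so the minimizer is unique and smooth in $\theta$. It satisfies $1/2\le|\phi_i|\le5/2$. On $\Omega$, the quadratic part of (9) at the minimizer is at most $n+q\log(4/3)\le2n$.

Write $\theta_i=e^{\mathrm it_i}$ and $\psi=\Theta\phi$, and define

$$\Gamma(t)=\big(\phi,\ \psi,\ \Pi_1(D\phi-a),\ \Pi_2D\psi\big).$$

Then $\|\Gamma\|^2\le15n$ on $\Omega$. The map takes values in a translate of the complex $2q$-dimensional space $\mathcal T=\{(x,x',\Pi_1Dx,\Pi_2Dx')\}$.

*The area element.* At a given $t$, define $L:\mathcal T\to\mathbb C^J$ by $L(x,x',\ldots)=x'/\psi-x/\phi$, with entrywise division. Then $LL^*=G_1^{-1}+G_2^{-1}$, where, as matrices indexed by $J$,

$$G_1=\operatorname{diag}(\bar\phi)(I+D\Pi_1D)\operatorname{diag}(\phi),\qquad G_2=\operatorname{diag}(\bar\psi)(I+D\Pi_2D)\operatorname{diag}(\psi).$$

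Hadamard's inequality and (8) give

$$\det LL^*=\frac{\det(G_1+G_2)}{\det G_1\det G_2}\le\prod_{i\in J}\frac{2|\phi_i|^2(1+d_i^2)}{|\phi_i|^4(1+d_i^2)^{1+\kappa_i}}\le16^q\prod_{i\in J}d_i^{-2\kappa_i}.$$

Let $Y$ have columns $\partial\Gamma/\partial t_i$. Since $\psi_i/\phi_i=e^{\mathrm it_i}$, we have $LY=\mathrm iI$. By Cauchy–Binet, Cauchy–Schwarz and the concavity of $\log\det$,

$$1\le\det(LL^*)\det(Y^*Y)\le\det(LL^*)\det(\operatorname{Re}Y^*Y).$$

The area element $\det(\operatorname{Re}Y^*Y)^{1/2}$ is therefore at least $4^{-q}\prod_{i\in J} d_i^{\kappa_i}$.

*The total area.* Choose $4q$ real orthonormal coordinates on $\mathcal T$. The area element is at most the sum of the absolute Jacobians of the $\binom{4q}q$ projections of $\Gamma$ onto $q$ of these coordinates.

A regular preimage of a point under one such projection is a nondegenerate solution of a square polynomial system in the $4q$ real unknowns $(\theta,\phi)$. The system consists of:

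- the $q$ quadratic equations $|\theta_i|^2=1$;
- the $2q$ stationarity equations of (9), of degree at most five after clearing their positive denominators;
- the $q$ equations, of degree at most two, that fix the projection.

Bézout's theorem allows at most $100^q$ such solutions. On $\Omega$, each projection lies in a ball of volume at most $(30\pi en/q)^{q/2}$. By the area formula, the integral of the area element over $\Omega$ is at most $(Cn/q)^{q/2}$. Dividing by its lower bound proves (2). ∎

## Appendix B: Proof of Lemma 2

We use Ingham's construction [15]. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, put

$$\chi_0(x)=\prod_{l\ge1}\operatorname{sinc}^2(cl^{-5/4}x),\qquad c\sum_ll^{-5/4}=\rho/2.$$

This function is nonnegative, equals one at zero, and has spectrum in $[-\rho/2,\rho/2]$. Each factor with $l\le(c|x|)^{4/5}$ is at most $\pi^{-2}$, so $\chi_0(x)\le Ce^{-2\sqrt{|x|}}$. Periodizing $\chi_0\otimes\chi_0$ and dividing by its value at zero, which is at least one, settles the case $M=0$.

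Let $z\in Z$. One of its coordinates, say the first, has $1\le|z_1|\le N/2$. Put $\omega=(t/N,0)$, where

$$t=\min\big(\lfloor N\rho/(2M)\rfloor,\ \lfloor N/(2|z_1|)\rfloor\big).$$

Then $\rho/(4M)\le t|z_1|/N\le1/2$, so $|1-E_\omega(z)|\ge\rho/M$. Multiply the window by $(E_\omega-E_\omega(z))/(1-E_\omega(z))$ for each $z\in Z$. Each factor is bounded by $2M/\rho$ and widens the spectrum by at most $\rho/(2M)$. ∎

## Appendix C: Proof of Theorem 1

As is usual for smallest singular values [16], we take a union bound over amplitude profiles. The difficulty is that the positions of $n$ large entries cost about $n\log(K/n)$ bits, which can exceed the gain in Lemma 1. We therefore extract a part of the vector that is still nearly invisible and whose position has a short description. The exploration used for this is in the spirit of the container method [17].

We will choose an integer $M\ge2$ depending on $\gamma$, then an integer $\Delta\ge10$ depending on $M,\alpha,\beta,\gamma$, and set $p=1/(8\Delta)$. Fix $r$ and put

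$$X=4\Delta\log_2(4K/r).$$

If (3) fails for this $r$, some $f\in V$ has $|f_i|\ge1$ on a set $J_0$ of $r$ pixels and $\|P\Theta f\|^2\le4^{-X}K$.

Let $F=(f,\Theta f)$, viewed as an image with two entries per pixel, so that $|F_i|=\sqrt2|f_i|$. Define

$$\mathcal P=(I-\Pi_V)\oplus P,\qquad\mathcal E(U)=\|\mathcal PF_U\|^2.$$

The projection $\mathcal P$ is deterministic.

### Step 1: Choice of scale

For $0\le j\le j_*=\lceil\log_2(K/r)\rceil$, let $T_j$ be the largest $t\le X$ for which some $U\supset J_0$ has

$$|U|\le2^jr,\qquad4^t\mathcal E(U)\le2^jr.$$

The $T_j$ are nondecreasing, and $T_{j_*}=X\ge4\Delta(j_*+1)$. Hence there is a $j$ with $T_j\ge X/2$ such that either $j=0$ or $T_j-T_{j-1}\ge\Delta$.

Fix this $j$ and its set $U$, and put $n=2^jr$. Multiply $f$ by $2^{T_j}$, rescaling $F$ and $\mathcal E$ accordingly. Delete from $U$ the pixels with $|f_i|<2$. We now have

$$J_0\subset U,\qquad|U|\le n,\qquad\mathcal E(U)\le(1+\sqrt8)^2n\le16n.$$

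For $i\in U$, call $h_i=\lfloor\log_2|f_i|\rfloor\ge1$ the *height* of $i$.

We claim that every $J$ with $J_0\subset J\subset U$ and $\mathcal E(J)\le64n$ satisfies

$$H:=\sum_{i\in J}h_i\ge\tfrac14\max(rX,\Delta n). \tag{10}$$

Heights on $J_0$ are at least $X/4\ge\Delta$. This gives the first bound, and also the second when $j=0$. For $j\ge1$, let $J'=\{i\in J:h_i\ge\Delta-5\}\supset J_0$. Then

$$\mathcal E(J')^{1/2}\le(8+\sqrt2\,2^{\Delta-5})\sqrt n\le2^{\Delta-4}\sqrt n.$$

If $|J'|\le n/2$, this would give $T_{j-1}\ge T_j-\Delta+3$, a contradiction. So $H\ge(\Delta-5)n/2$, which proves (10).

### Step 2: Exploration

The *class* of a pixel is the power of two $\lambda$ with $\lambda\le h_i<2\lambda$. Put

$$R_\lambda=(2M\lambda)^2,\qquad Q_\lambda=6\lambda\,4^\lambda(4R_\lambda+1)^2.$$

Start from $J=J_0$, and repeat the following round while $\eta=\mathcal E(J)>64n$.

Let $v=\mathcal PF_J$. Since $\langle v,F_J\rangle=\eta$ and $|\langle v,F_U\rangle|\le\sqrt{16n\eta}\le\eta/2$,

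$$\sum_{i\in U\setminus J}|v_i||F_i|\ge\eta/2.$$

Some class $\lambda$ contributes at least $\eta/(4\lambda)$ to this sum. Partition the pixels of this class in $U\setminus J$ greedily. Choose a remaining pixel with largest $|v_i|$ as a *center*, remove the *packet* of remaining pixels of the class within distance $2R_\lambda$ of it, and repeat.

Let $\xi_1\ge\xi_2\ge\cdots$ be the values $|v_i|$ at the centers, and write $Q=Q_\lambda$. There are at most $n$ of them, and

$$\sum_l\xi_l\ge\eta/Q,\qquad\sum_l\xi_l^2\le\eta.$$

The terms below $\eta/(4Qn)$ contribute at most $\eta/(4Q)$ to the first sum, and so do the terms above $4Q$. The number $s$ of terms that are at least $\eta/(4Qn)$ therefore satisfies $s\ge\eta/(8Q^2)$. It follows that

$$\frac{s^2\xi_s^2}{n\eta}\ge\frac{(\eta/n)^3}{1024\,Q^6}\ge256\,Q^{-6}. \tag{11}$$

Add the first $s$ packets to $J$, and call their centers *selected*.

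Each round enlarges $J$, and $\mathcal E(U)\le16n$. The process thus ends with $\mathcal E(J)\le64n$. Any two selected centers of class $\lambda$, even from different rounds, are more than $2R_\lambda$ apart.

### Step 3: Cost of describing the result

Consider one round with current set $J$. Let $g$ be an auxiliary standard complex Gaussian vector in $\mathcal P(\mathbb C^J\oplus\mathbb C^J)$. This space has dimension at most $2n$ and is determined by $J$ alone. For a set $A$ of $s\le n$ pixels, define

$$\varpi_J(A)=\frac{s!}{(3n)^s}\,\mathbb E\prod_{i\in A}|g_i|^2.$$

For fixed $s$, these weights sum to at most $(3n)^{-s}\mathbb E\|g\|^{2s}\le(3n)^{-s}(2n+s)^s\le1$.

Let $A$ be the set of centers selected in this round. Write $g=\zeta v/\sqrt\eta+g'$, where $\zeta$ is a standard complex Gaussian independent of $g'$. Bound $|g_i|$ below by the modulus of its component along $v_i$. The product of these components over $A$ is a polynomial in $\zeta$ of degree $s$, with leading coefficient $\prod_{i\in A}(|v_i|/\sqrt\eta)$. Orthogonality of the powers of $\zeta$ gives

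$$\mathbb E\prod_{i\in A}|g_i|^2\ge s!\,(\xi_s^2/\eta)^s.$$

This is the rank-one lower bound for positive semidefinite permanents, as used in [18]. With $s!\ge(s/e)^s$ and (11), it yields $\varpi_J(A)\ge Q_\lambda^{-6s}$.

Now give each possible record of an exploration the product of the following weights:

- $\binom Kr^{-1}$ for the set $J_0$;
- $1/2$ for each decision to continue or stop;
- $(2\lambda)^{-1}2^{-s}\varpi_J(A)$ for the class, number and positions of the centers in a round;
- $\frac12(4R_\lambda+1)^{-2}$ for each further member of a packet, and $1/2$ for ending the packet;
- $1/(h_i(h_i+1))$ for each height in the final set.

At each stage the alternatives have total weight at most one. Summing over records therefore defines weights $\pi_j(J,h)$ of total mass at most one, which do not depend on $\Theta$ or $f$. For the pair that we constructed,

$$\log_2\frac1{\pi_j(J,h)}\le\log_2\binom Kr+C_2\sum_{i\text{ selected}}h_i+C_2\sum_{i\in J}\log_2(2Mh_i), \tag{12}$$

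where $C_2$ is absolute.

### Step 4: The centers carry little of the height

We show that the final set $J$ satisfies

$$\sum_{i\text{ selected}}h_i\le\frac{16}MH+C_Mn. \tag{13}$$

Here $C_M$ may also depend on $\alpha,\beta,\gamma$. The proof compares a nearly diagonal matrix with a low-rank one, as in the polynomial method [19].

Put $z=\Theta f_J$ and $\tilde z=z-Pz$, so that $\|Pz\|^2\le64n$. Set $h_l=0$ off $J$, and fix a large class $\lambda$.

Call a selected center of this class *thin* if fewer than $M$ pixels of height at least $\lambda/2$ lie within distance $R_\lambda$ of it. These neighborhoods are disjoint, so at most $M^{-1}\#\{l:h_l\ge\lambda/2\}$ centers are not thin. Define

$$S=\{l:h_l\ge M\lambda\ \text{ or }\ |(Pz)_l|\ge2^{\lambda/2}\}.$$

Then $|S|\le\#\{l:h_l\ge M\lambda\}+64n2^{-\lambda}$.

For each thin center $i\notin S$, apply Lemma 2 with $\rho=\min(\alpha,\beta)/4$. It gives $\tau_i$ with $\tau_i(i)=1$ that vanishes at the other pixels of height at least $\lambda/2$ within distance $R_\lambda$ of $i$. Each product $\tau_i\tau_{i'}$ has spectrum in $B=-B$, and $P\tilde z=0$. Hence

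$$W_{ii'}:=\sum_{l\notin S}\tilde z_l\tau_i(l)\tau_{i'}(l)=-\sum_{l\in S}\tilde z_l\tau_i(l)\tau_{i'}(l),$$

and $W$ has rank at most $|S|$.

In row $i$ of the first expression, the term with $l=i'=i$ has modulus at least $2^\lambda-2^{\lambda/2}$. The remaining terms are controlled by four facts:

- $|\tilde z_l|\le2^{M\lambda+1}$ for all $l\notin S$;
- $|\tilde z_l|\le2^{\lambda/2+1}$ if, in addition, $0<|l-i|\le R_\lambda$ and $\tau_i(l)\ne0$;
- $\sum_l|\tau_i(l)|\le C_M$ and $\sum_{i'}|\tau_{i'}(l)|\le C_M$;
- $\sum_{|l|>R_\lambda}e^{-\sqrt{|l|}}\le Ce^{-M\lambda}$.

The terms with $0<|l-i|\le R_\lambda$ thus have total modulus at most $C_M2^{\lambda/2}$. Those with $|l-i|>R_\lambda$, or with $l=i\ne i'$, total at most $C_M$. For $\lambda\ge\lambda_0(M,\alpha,\beta)$, the matrix $W$ is strictly diagonally dominant and so has full rank. Counting also the thin centers inside $S$, there are at most $2|S|$ thin centers.

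A center of class $\lambda$ has height below $2\lambda$. Summing over the powers of two,

$$\sum_{i\text{ selected}}h_i\le2\lambda_0n+\sum_\lambda2\lambda\Big(\frac{\#\{h_l\ge\lambda/2\}}M+2\,\#\{h_l\ge M\lambda\}+128\,n2^{-\lambda}\Big).$$

Each of the first two terms in the parentheses contributes at most $8H/M$. This proves (13).

### Step 5: Union bound

Choose $M\ge128C_2/\gamma$. We have $C_2\log_2(2Mh)\le\gamma h/8+C_M$. By (10), $n\le4H/\Delta$ and $\log_2\binom Kr\le rX/(4\Delta)\le H/\Delta$. Therefore (12) and (13) give

$$\pi_j(J,h)\ge2^{-(\gamma/4+C_M/\Delta)H}. \tag{14}$$

Conditions (10) and (14) are deterministic conditions on $(j,J,h)$. The vector $f_J$ realizes the event of Lemma 1 with $\Pi_1=I-\Pi_V$, $\Pi_2=P$, $a=0$, $d_i=2^{h_i}$, and $64n$ in place of $n$. For a fixed triple satisfying (10) and (14), and for $\Delta$ large, that event has probability at most

$$C^n2^{-\gamma H}\le\pi_j(J,h)\,2^{-\gamma H/2}\le\pi_j(J,h)\,2^{-\gamma(rX+\Delta2^j)/16}.$$

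Take also $\gamma\Delta\ge16$. Summing over all triples bounds the failure probability for this $r$ by

$$2^{-\gamma rX/16}\le(r/4K)^{4r}\le(4K)^{-4}.$$

A union bound over $r$ proves (3). Finally, $K^{-1}\sum_{r\le K}(4K/r)^{1/2}\le4$ gives (4). ∎

## Appendix D: Proof of Theorem 2

*Localization.* For small $\rho$, let $\Sigma'=\Sigma+[-\rho,\rho]^2$. Let $P'$ project onto the band obtained by moving each side of $B$ inward by $\rho$. Since $\Sigma$ is closed, we can fix $\rho,\gamma>0$ such that this band contains $[-\rho,\rho]^2$ and $P'_{jj}-\ell_j(V_{\Sigma'})\ge\gamma$ for large $N$.

Let $\chi$ be the function of Lemma 2 with $M=0$, and put $\chi_i=\chi(\cdot-i)$. For $x\in V_\Sigma+\mathbb Cu$,

$$\chi_ix\in V_i:=V_{\Sigma'}+\mathbb C\chi_iu,\qquad P'\Theta(\chi_ix)=P'(\chi_iP\Theta x). \tag{15}$$

The local densities of $V_i$ exceed those of $V_{\Sigma'}$ by nonnegative amounts whose sum is at most one.

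Choose $C_0$ with $(1+|j|)^3|\chi(j)|\le C_0e^{-\sqrt{|j|}/2}$, and define

$$\mu_i=\inf\big\{\|P'\Theta f\|:\ f\in V_i,\ f_i=1,\ |f_j|\le C_0e^{-\sqrt{|j-i|}/2}\text{ for all }j\big\}.$$

*Moments.* We show that $\mathbb E\mu_i^{-2\nu}\le C$. Take $i=0$, fix an integer $M$, and let $N\ge2M/\rho$. Suppose that an admissible $f$ has $\|P'\Theta f\|\le e^{-X}$, where $X$ is large in terms of $M$. Put

$$U_t=\{j:|f_j|>e^{-t}\},\qquad\Phi(t)=\sum_j\log_+(e^t|f_j|).$$

Then $\Phi'(t)=|U_t|$ almost everywhere. For $t\le X$, the set $U_t$ lies within distance $CX^2$ of the origin, so $\Phi(X)\le CX^5$.

We have $|U_{X/4}|>M$. Otherwise Lemma 2, with $Z=U_{X/4}\setminus\{0\}$, would give

$$1-C_Me^{-X/4}\le|\langle\Theta f,\tau\rangle|=|\langle P'\Theta f,\tau\rangle|\le C_Me^{-X},$$

which is false for large $X$. Hence $\Phi(X/2)\ge MX/4$. Integrating $\Phi'/\Phi$ now yields $t\in[X/2,X]$ with

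$$q:=|U_t|\le C\Phi(t)\frac{\log X}X.$$

Let $f'=e^tf_{U_t}$. Its heights $h_j=\lfloor\log_2|f'_j|\rfloor$, $j\in U_t$, lie in $[0,2X]$. Their sum $H$ is at least $\Phi(t)/\log2-q\ge\Phi(t)$, so

$$H\ge\max\big(MX/4,\ cqX/\log X\big).$$

The discarded part of $e^tf$ has squared norm at most $CX^4$. Therefore $\|(I-\Pi_{V_0})f'\|^2+\|P'\Theta f'\|^2\le CX^4$.

There are at most $(CX^5)^q$ choices of the set and its heights. By the first bound in (2), each occurs with probability at most $(CX^4)^{q/2}2^{2X-\gamma H}$. The factor $2^{2X}$ accounts for the extra local density of $V_0$. For large $X$ we obtain

$$\mathbb P(\mu_0<e^{-X})\le2^{2X-\gamma MX/8}\sum_{q\ge1}\big(CX^7\,2^{-c\gamma X/\log X}\big)^q\le2^{2X-\gamma MX/8}.$$

Choosing $M$ large in terms of $\nu$ and $\gamma$ proves the moment bound.

*Patching.* Let $a(j)=(1+|j|)^{-3}$. Given a nonzero $x\in V_\Sigma+\mathbb Cu$ and a pixel $i$, choose $j$ maximizing $a(j-i)|x_j|$. Then $|x_l|\le(1+|l-j|)^3|x_j|$ for all $l$, so $\chi_jx/x_j$ is admissible for $\mu_j$. By (15),

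$$|x_i|^2\le a(j-i)^2\mu_j^{-2}\|\chi_jP\Theta x\|^2\le\Big(\sum_la(l-i)\mu_l^{-2}\Big)\Big(\sum_la(l-i)\|\chi_lP\Theta x\|^2\Big).$$

The second factor, summed over $i$, is at most $C\|P\Theta x\|^2$. So (5) holds with $\Lambda_i=1+C\sum_la(l-i)\mu_l^{-2}$. Since $a$ is summable, Minkowski's inequality bounds $\mathbb E\Lambda_i^\nu$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 3

*Theorem 3.* Form $f$ from $(v-u)/\epsilon$ by replacing each entry of modulus below one by $1$. This changes the vector by at most $2\sqrt K$ in norm. With $a=-u/\epsilon$,

$$\|(I-\Pi_V)(f-a)\|^2+\|P\Theta f\|^2\le13K.$$

Put $h_i=\lfloor\log_2|f_i|\rfloor\ge0$. By Lemma 1, a given pair $(V,h)$ occurs with probability at most $C^K2^{-\sum_i(b-\ell_i(V))h_i}$. The pairs with $\sum_i(b-\gamma-\ell_i(V))h_i\ge tK$ thus have total probability at most

$$(2C)^K2^{-tK}(1-2^{-\gamma})^{-K}\le(4C2^{-t}/\gamma)^K.$$

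Take $t=\log_2(4eC/\gamma)$. Undoing the rounding of the heights changes the sum by at most $2K$, which proves (6).

*Corollary 3.* Comparison with $u^{(k)}$ gives $\langle P\Theta(\hat u-u)\rangle_2\le2\sigma$. For the Fourier basis, (7) follows at once from (6).

For the DCT, the entrywise square of the $l$-th one-dimensional basis vector is $(1+c_l)/N$, where $c_0=0$ and $c_l(j)=\cos(\pi l(2j+1)/N)$ for $l\ge1$. We have $c_{N-l}=-c_l$, and the vectors with $1\le l<N/2$ are orthogonal with squared norm $N/2$. The matrix with columns $c_l$ therefore has norm at most $\sqrt N$.

For a support $S$ of size $k$ with span $V$,

$$K\ell(V)-k=\sum_{(l,l')\in S}\big(c_l\otimes1+1\otimes c_{l'}+c_l\otimes c_{l'}\big).$$

The three sums have norms at most $N^{5/2}$, $N^{5/2}$ and $N^2$, so $\|\ell(V)-k/K\|\le3\sqrt N$.

Since $\sigma\ge e^{-\sqrt N}$, the $i$-th logarithm in (7) is at most $\sqrt N+|\hat u_i-u_i|/2$. The vector of these logarithms has norm at most $N(\sqrt N+1)$. By Cauchy–Schwarz, replacing $\ell_i(V)$ by $k/K$ changes the left side of (6) by at most $6$. This proves (7). ∎
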